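# The Price of Dense Tiles: Monarch Factorizations and the Exponent of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured matrices run well on accelerators when they are built from dense blocks. Products of Monarch matrices have this form and can represent every low-depth linear circuit, but with polynomial overhead. We ask whether this overhead is necessary when factorizations may use any depth, permutations and cancellation.

We determine the exponent of the Monarch parameter count for generic members of the Kronecker powers of any linear space of $a^2\times a^2$ matrices, in terms of Strassen's asymptotic spectrum. We also show that an $n\times n$ matrix with $n^{1/4}$ equal generic diagonal blocks needs exactly $n^{3/2+(\omega-2)/4+o(1)}$ Monarch parameters, where $\omega$ is the exponent of matrix multiplication. This matrix has circuits of size $n^{3/2+(\omega-2)/28+o(1)}$. So unless $\omega=2$, a polynomial overhead is unavoidable even after allowing for the cost of one Monarch factor.

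In the other direction, padding every gate to the block size is not optimal at constant depth. Every constant-depth circuit of size $s\ge n^{1+\delta}$ can be run on blocks of size $b\ge s^\beta$ at cost $bs^{1-\gamma}$, for a small constant $\gamma>0$ and large $s$. All results concern exact representation.

## 1 Introduction

A structured weight matrix is useful only if it is both expressive and fast on hardware that multiplies dense tiles. Kaleidoscope matrices achieve the first goal: they represent a circuit of size $s$ and depth $d$ with $O(ds\log s)$ parameters [2]. Dao et al. [1] introduced Monarch matrices to achieve the second, and their hierarchy represents the same circuit with $O(ds^{3/2})$ parameters.

Part of this gap has a trivial cause, since one $n\times n$ Monarch matrix already has $2n^{3/2}$ parameters. Two questions remain.

1. Must a block factorization be polynomially larger than both the circuit and a single factor?
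2. Can general circuits be put on tiles of size $b$ at less than the padded cost $sb$?

Counting parameters cannot answer the first question, because the factorizations to be excluded have more parameters than the target. Arguments about a computation graph do not answer it either, because a factorization may compute the matrix in an unrelated way.

**Lower bounds.** We differentiate the factorization along a linear family of targets. Each dense block contributes one outer-product tensor to the derivative, whatever the depth. These outer products can then be cancelled, which bounds the number of tiles from below by an asymptotic tensor rank (Theorem 1).

**Exact exponents.** For Kronecker powers of a linear family, differentiation loses nothing in the exponent (Theorem 2). The obstructions to a short Monarch product are exactly the points of the asymptotic spectrum of tensors. Parameter counting is one such point.

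**Upper bounds.** For constant-depth circuits of polynomially superlinear size, and tiles of polynomial size, we beat padding by a polynomial factor (Theorem 3). The hidden layers may be as wide as the circuit is large.

We apply the lower bound to $I_J\otimes X$, a generic dense layer $X$ acting on a batch of $J$ inputs.

- **Monarch products.** For $J=n^{1/4}$, the optimal parameter count is $n^{1+\omega/4+o(1)}$. Hence $n^{o(1)}$ Monarch factors of size $O(n)$ suffice if and only if $\omega=2$ (Corollary 4.1).
- **Tile size.** For square batches, tiles of size $b$ cost a factor $b^{2-2\omega/3}\ge\sqrt b$ more than the circuit, up to $n^{o(1)}$. For long batches the exponent of $b$ tends to $1$ (Corollary 4.2).
- **Communication.** We determine the exponent of the memory traffic over all linear straight-line programs that have free access to the weights (Corollary 4.3).

**Scope.** These formulas are unconditional. They exceed the trivial cost of reading the input only when the relevant matrix multiplication exponent is nontrivial, for example when $\omega>2$. We do not prove that hypothesis. We also prove no lower bound for approximate representation, for explicit weights, or for unstructured sparse matrices.

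## 2 Related Work and Background

### 2.1 Related Work

**Structured matrices.** The closest result is the hierarchy theorem [1, Theorem 5], which builds on [2]. Chen and Yu [3] factor arbitrary unitaries into alternating block-diagonal matrices, and their asymptotic lower bound counts parameters. Le et al. [4] approximate matrices by chainable block products, and Yoshizawa [5] studies the differential of the two-factor map. We know of no earlier determination of the hierarchy's exponent on a family where parameter counting need not be tight.

**Communication bounds.** Hong and Kung [6] and Ballard et al. [7] bound the memory traffic of the classical and Strassen-like algorithms. Bender et al. [8] treat sparse matrix–vector products over semirings. These results fix the computation graph or exclude cancellation. We use the segment decomposition of [6] without either restriction.

**Algebraic complexity.** Differentiating a computation to extract a bilinear algorithm is a classical idea [9]. Ye [15, Appendix B] uses differentiation to bound the ordinary circuit size of generic Kronecker products. Our cancellation step adapts an argument in Schönhage's proof of the asymptotic sum inequality [10], and Theorem 2 uses Strassen's duality [11]. The bound $\omega\le 9/4$ is from [14]. Ye also reports that the rectangular exponents have been determined, and the lower bounds derived there point to their being nontrivial. We have not checked that result and do not use it.

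**Non-rigidity.** Following [16], Alman [17] showed that triangular Kronecker powers become sparse after removing few rows and columns. Dvir and Liu [18] use the stability of such decompositions under products. Lemma C.1 applies these ideas to the Monarch permutation. Our addition is a sequence of separated scales that turns the decomposition into a narrower circuit.

### 2.2 Monarch Matrices

We work over $\mathbb C$. Index $n=m^2$ coordinates by an $m\times m$ grid. A *row factor* applies an arbitrary $m\times m$ matrix to each row of the grid, and a *column factor* does the same to each column. A Monarch matrix is a column factor times a row factor. The class $\mathcal{MM}^*$ consists of the column–row–column products, and it contains every permutation [3, Theorem 7].

More generally, a Monarch matrix of size $N$ and block size $p$ uses an $(N/p)\times p$ grid and has $Np+N^2/p$ parameters. The class $(\mathcal{MM}^*)^w_e$ consists of the top-left $n\times n$ corners of products of $w\ge1$ matrices from $\mathcal{MM}^*$ of size $en$. We write $\operatorname{par}(A)$ for the least parameter count of such a representation of $A$, over all $w$, $e$ and $p$.

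### 2.3 Matrix Spaces and Tensor Rank

A *matrix space* is a linear space of matrices. Let $\mathcal F_b$ be the space of all $b\times b$ matrices and $\mathcal D_G$ the space of diagonal $G\times G$ matrices. The space $\mathcal V\otimes\mathcal W$ is spanned by Kronecker products, and $\mathcal V\oplus\mathcal W$ consists of block-diagonal pairs.

Write $\mathcal V\le\mathcal W$ if $\mathcal V\subseteq P\mathcal WQ$ for some matrices $P,Q$. This is restriction of the associated tensors, and it is preserved by $\otimes$ and $\oplus$. The rank and asymptotic rank are
$$R(\mathcal V)=\min\{G:\mathcal V\le\mathcal D_G\},\qquad \widetilde R(\mathcal V)=\lim_{k\to\infty}R(\mathcal V^{\otimes k})^{1/k}.$$

A statement holds for *generic* $A\in\mathcal V$ if it holds outside countably many proper algebraic subsets. If $\mathcal V$ has a real basis, this includes almost every real member.

Let $\omega(\kappa)$ be the exponent of multiplying an $r\times r$ matrix by an $r\times r^\kappa$ matrix. Put
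$$\omega=\omega(1),\qquad f(\kappa)=\omega(\kappa)-1-\kappa.$$
We use three known facts.

- **(F1)** [9, 12] For $J=r^\kappa$ we have $\widetilde R(I_J\otimes\mathcal F_r)=r^{\omega(\kappa)}$. For all $r,J$, this asymptotic rank is at least $\max\{rJ,(r^2J)^{\omega/3}\}$. For fixed $\kappa$ and $\varepsilon>0$, there is a bilinear algorithm with $O(r^{\omega(\kappa)+\varepsilon})$ operations in total and depth $O(\log r)$.
- **(F2)** The function $f$ is nonnegative and convex, and $f(\kappa)\to0$ as $\kappa\to\infty$ [12]. Also $\omega(0.3)=2$ [13].
- **(F3)** [11] A *spectral point* is a nonnegative function $\varphi$ on matrix spaces that is monotone under $\le$, additive under $\oplus$, multiplicative under $\otimes$, and satisfies $\varphi(\mathcal D_G)=G$. If $\varphi(\mathcal V)\le\varphi(\mathcal W)$ for every spectral point, then $\mathcal V^{\otimes k}\le\mathcal D_{2^{o(k)}}\otimes\mathcal W^{\otimes k}$.

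## 3 Tile Cost: Definition & Bounds

We define a cost that covers all products of square dense blocks and then state the three theorems. Full proofs are in the appendices.

### 3.1 Block Factorizations

**Definition 3.1.** A *block factorization* of $A\in\mathbb C^{n\times n}$ is an identity
$$A=\big(\Pi_t\widehat B_t\Pi_{t-1}\cdots\Pi_1\widehat B_1\Pi_0\big)[1{:}n,1{:}n].$$
All factors have a common size $N\ge n$, the $\Pi_i$ are permutations, and $\widehat B_i=\operatorname{diag}(B_i,I)$ with $B_i$ an arbitrary $p_i\times p_i$ matrix. Its *$b$-tile cost* is $\sum_i p_i\max(p_i,b)$. Let $C_b(A)$ be the minimum of this cost.

A block of size at least $b$ pays for its entries. A smaller block pays for the rows it occupies in a $b\times b$ tile. Touching all $n$ coordinates therefore costs at least $nb$.

A circuit of size $s$ uses $O(s)$ blocks of size at most two, so $C_b(A)=O(sb)$. We call this the *padding bound*.

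Let $n=m^2$. A Monarch matrix of size $N\ge n$ has at least $2N^{3/2}\ge2Nm$ parameters, and its $m$-tile cost exceeds its parameter count by at most $2Nm$. Hence
$$C_m(A)\le2\operatorname{par}(A).\tag{1}$$

### 3.2 Families with Shared Blocks

The space $\mathcal V\otimes\mathcal F_b$ arises by replacing each scalar parameter of $\mathcal V$ with a dense $b\times b$ block.

**Theorem 1.** Let $\mathcal V\subseteq\mathbb C^{r\times r}$ be a matrix space. For generic $A\in\mathcal V\otimes\mathcal F_b$,
$$C_b(A)\ge\tfrac14b^2\big(\widetilde R(\mathcal V)-1\big).$$
If $r=b=m$ and $n=m^2$, then generic $A$ satisfies
$$\operatorname{par}(A)\ge\tfrac18n\big(\widetilde R(\mathcal V)-1\big).$$
In that case every $A\in\mathcal V\otimes\mathcal F_m$ lies in $(\mathcal{MM}^*)^{5t+2}_4$ with block size $2m$, where $t=\lceil R(\mathcal V)/m\rceil$.

To see why, perturb one block $B_i$ by $\dot B_i$. The product changes by $P_i\dot B_iQ_i$, where $P_i$ and $Q_i$ collect the later and earlier factors. So if $G$ tiles represent the family, then $\mathcal V\otimes\mathcal F_b\le\mathcal D_G\otimes\mathcal F_b$. The factor $\mathcal F_b$ appears on both sides and can be reused indefinitely, so it disappears from the asymptotic rank.

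### 3.3 The Exact Exponent for Kronecker Powers

**Theorem 2.** Let $a\ge2$, let $\mathcal V\subseteq\mathbb C^{a^2\times a^2}$ be a nonzero matrix space, and put
$$\lambda=\max\Big\{a,\ \sup_\varphi\frac{\varphi(\mathcal V)}{\varphi(\mathcal F_a)}\Big\},$$
where $\varphi$ ranges over spectral points. For $n=a^{2k}$ and generic $A\in\mathcal V^{\otimes k}$,
$$\operatorname{par}(A)=n\,\lambda^{k+o(k)}.$$
The upper bound holds for every $A\in\mathcal V^{\otimes k}$.

The term $a$ accounts for the cost of one factor. The spectral point $\varphi=\dim$ gives the parameter-counting bound. Every other obstruction comes from another spectral point.

### 3.4 Beating the Padding Bound

**Theorem 3.** Fix $\delta,\beta>0$ and an integer $d$. There is $\gamma>0$ such that the following holds for all large $s$. Suppose $A\in\mathbb C^{n\times n}$ is a product of $d$ matrices of any sizes, with at most $s$ nonzero entries in total, and $s\ge n^{1+\delta}$. Then
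$$C_b(A)\le b\,s^{1-\gamma}\qquad\text{for every }b\ge s^\beta.$$

We first route the circuit through a constant number of Monarch permutations. Each of these is a low-rank map plus a map that moves data only a short Hamming distance. We compute only the low-rank summaries, each from nearby parts of the earlier ones, and never form the wide hidden vectors. The resulting $\gamma$ is very small, so the theorem does not give a practical kernel.

## 4 Applying the Bounds to Batched Dense Layers

Throughout this section, $X$ is generic.

### 4.1 Monarch Products

**Corollary 4.1.**

1. Let $n=r^4$ and $A=I_r\otimes X$, with $X$ of size $r^3$. Then $\operatorname{par}(A)=n^{3/2+(\omega-2)/4+o(1)}$. For every $\varepsilon>0$, the matrix $A$ has a circuit of size $O(n^{3/2+(\omega-2)/28+\varepsilon})$ and depth $O(\log n)$.
2. Fix an integer $\kappa\ge1$ and put $\theta=1/(2\kappa+2)$. Let $n=r^{2\kappa+2}$ and $A=I_{r^\kappa}\otimes X$, with $X$ of size $r^{\kappa+2}$. Then $\operatorname{par}(A)=n^{3/2+\theta f(\kappa)+o(1)}$, and $A$ has a circuit of size $n^{\omega/2+2\theta+o(1)}$.

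If $\omega>2$, the first part separates the Monarch hierarchy polynomially from the kaleidoscope hierarchy, beyond the cost of one factor.

If $f(\kappa)>0$ for all $\kappa$, the second part gives matrices with circuits of size $n^{9/8+\varepsilon}$ that need $n^{\Omega(1)}$ Monarch factors of size $O(n)$. Such a matrix is polynomially cheaper to apply than a single generic Monarch matrix.

### 4.2 Dependence on the Tile Size

**Corollary 4.2.** Let $X$ have size $q\ge2$, and let $b$ divide $q$.

1. Put $n=q^2$ and $s=n^{\omega/2}$. Then $C_b(I_q\otimes X)\ge\frac18s\,b^{2-2\omega/3}$.
2. Fix an integer $\kappa\ge1$. Put $n=q^{\kappa+1}$ and $s=nq^{f(\kappa)}$. If $b<q$, then $C_b(I_{q^\kappa}\otimes X)\ge\frac18s\,b^{1-2f(\kappa/2)}$.

In each case the matrix has a circuit of size $sn^{o(1)}$.

Suppose $f$ is everywhere positive. Then $s$ in the second part is polynomially larger than $n$, and $b$ may be any small power of $s$. Since $f(\kappa/2)\to0$, no absolute constant $c>0$ improves the padding bound to $(sb^{1-c}+nb)n^{o(1)}$ for all circuits.

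### 4.3 Communication

Consider a straight-line program with $M$ words of fast memory. It may form arbitrary linear combinations of the values held there. The coefficients are free and may depend on $X$ in any way. Inputs start, and outputs end, in slow memory.

**Corollary 4.3.** Let $M\ge3$, let $X$ have size $2Mr$, and let $J=r^\kappa$. Every such program for $I_J\otimes X$ makes at least $\frac18M(r^{\omega(\kappa)}-5)$ transfers. For fixed $\kappa$, some program makes $Mr^{\omega(\kappa)+o(1)}$ transfers.

## 5 Conclusion

On Kronecker powers of linear families, the cost of the Monarch hierarchy is determined by the asymptotic spectrum of tensors. A nearly lossless conversion of all circuits to Monarch products would imply $\omega=2$, although constant-depth circuits of polynomially superlinear size do admit a polynomial saving over padding. It remains to close the gap between Theorem 3 and Corollary 4.2, and to extend the lower bounds to unstructured sparsity and to approximation.

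## Appendix A: Proofs of Theorems 1 and 2

### A.1 Three Lemmas

**Lemma A.1 (differentiation).** Let $\mathcal W\subseteq\mathbb C^{n\times n}$ be a matrix space. For generic $A\in\mathcal W$, there is an integer $G\le4C_b(A)/b^2+1$ with $\mathcal W\le\mathcal D_G\otimes\mathcal F_b$.

*Proof.* An *architecture* is a choice of $N$, block sizes and permutations in Definition 3.1. There are countably many. Each defines a polynomial map $\Phi$ from the tuple of blocks to $\mathbb C^{n\times n}$.

Discard the Zariski closure of $\mathcal W\cap\operatorname{im}\Phi$ whenever it is a proper subset of $\mathcal W$. Let $A$ lie outside the discarded sets, and take an architecture attaining $C_b(A)$. Some irreducible component $Z$ of $\Phi^{-1}(\mathcal W)$ then maps dominantly to $\mathcal W$.

By generic smoothness in characteristic zero, there is a smooth point $z\in Z$ with $d\Phi_z(T_zZ)=\mathcal W$. The product rule gives
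$$d\Phi_z(\dot B_1,\dots,\dot B_t)=\sum_iP_i\dot B_iQ_i,$$
where $P_i\in\mathbb C^{n\times p_i}$ and $Q_i\in\mathbb C^{p_i\times n}$ depend only on $z$. Hence $\mathcal W\le\bigoplus_i\mathcal F_{p_i}$.

Cut each block with $p_i>b$ into $\lceil p_i/b\rceil^2\le4p_i^2/b^2$ tiles. Place the remaining blocks greedily along the diagonals of $b\times b$ tiles. Any two consecutive tiles of this kind hold total size greater than $b$, so at most $1+2\sum_{p_i\le b}p_i/b$ of them are used. Adding the two counts proves the claim. ∎

**Lemma A.2 (cancellation).** If $\mathcal V\otimes\mathcal F_b\le\mathcal D_G\otimes\mathcal F_b$, then $\widetilde R(\mathcal V)\le G$.

*Proof.* Applying the hypothesis to one copy of $\mathcal V$ at a time gives
$$\mathcal V^{\otimes k}\le\mathcal V^{\otimes k}\otimes\mathcal F_b\le\mathcal D_{G^k}\otimes\mathcal F_b\le\mathcal D_{G^kb^2}.$$
Take $k$-th roots and let $k\to\infty$. ∎

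**Lemma A.3 (sums).** Let $n=m^2$ and $A=\sum_{i=1}^tA_i$, where each $A_i$ is a product of at most $\ell$ row and column factors. Then $A\in(\mathcal{MM}^*)_4^{(\ell+2)t+2}$ with block size $2m$.

*Proof.* Divide a $2m\times2m$ grid into quadrants. Hold the input $x$ at the top right, a scratch vector $z$ at the top left, and an accumulator $y$ at the bottom left. Initially $y=0$.

For each $i$, perform $z\leftarrow x$, then $z\leftarrow A_iz$, then $y\leftarrow y+z$. The first step is a row factor and the last is a column factor. The middle step uses at most $\ell$ factors. One permutation at each end positions the input and output. Each of these factors lies in $\mathcal{MM}^*$. ∎

### A.2 Proof of Theorem 1

Apply Lemma A.1 to $\mathcal V\otimes\mathcal F_b$, and then apply Lemma A.2. This gives $\widetilde R(\mathcal V)\le4C_b(A)/b^2+1$, which is the first bound. The second follows from (1).

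For the upper bound, write $\mathcal V\subseteq P\mathcal D_{tm}Q$ and split the diagonal into $t$ groups of size $m$. Every $A\in\mathcal V\otimes\mathcal F_m$ then has the form
$$A=\sum_{i=1}^t(P_i\otimes I_m)\,B_i\,(Q_i\otimes I_m),$$
with $P_i,Q_i\in\mathcal F_m$ and $B_i\in\mathcal D_m\otimes\mathcal F_m$. Each summand is a column–row–column product. Apply Lemma A.3 with $\ell=3$. ∎

### A.3 Proof of Theorem 2

*Lower bound.* Put $m=a^k$. Every representation has at least $n^{3/2}=na^k$ parameters. By Lemma A.1 and (1),
$$\mathcal V^{\otimes k}\le\mathcal D_G\otimes\mathcal F_a^{\otimes k}\quad\text{with}\quad G\le8\operatorname{par}(A)/n+1\le9\operatorname{par}(A)/n.$$
Applying a spectral point gives $G\ge(\varphi(\mathcal V)/\varphi(\mathcal F_a))^k$. Thus $\operatorname{par}(A)\ge n\lambda^k/9$.

*Upper bound.* Fix $\varepsilon>0$. For every $j$ and every spectral point,
$$\varphi(\mathcal V^{\otimes j})\le\varphi(\mathcal D_{\lceil\lambda^j\rceil}\otimes\mathcal F_{a^j}).$$
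Apply (F3) with $j$ large. We obtain arbitrarily large $k_0$ such that, with $u=a^{k_0}$,
$$\mathcal V^{\otimes k_0}\le\mathcal D_G\otimes\mathcal F_u,\qquad G\le(\lambda+\varepsilon)^{k_0}.$$
Grouping the tiles in sets of $u$ gives $u^2\times u^2$ matrices $P_i,Q_i$ with
$$\mathcal V^{\otimes k_0}\subseteq\sum_{i=1}^{t_0}P_i(\mathcal D_u\otimes\mathcal F_u)Q_i,\qquad t_0=\lceil G/u\rceil\le2\Big(\frac{\lambda+\varepsilon}{a}\Big)^{k_0}.$$

Suppose first that $2k_0$ divides $k$. Taking Kronecker powers writes every $A\in\mathcal V^{\otimes k}$ as a sum of $t_0^{k/k_0}$ terms $PBQ$.

Each of $P$ and $Q$ is a Kronecker product of an even number of equal-sized factors. It is therefore a Kronecker product of two $m\times m$ matrices, and so is Monarch. The matrix $B$ is a row factor up to permutations. Each term thus uses $O(1)$ row and column factors, and Lemma A.3 gives
$$\operatorname{par}(A)=O\big(n^{3/2}t_0^{k/k_0}\big)=O\big(n\,(2^{1/k_0}(\lambda+\varepsilon))^k\big).$$

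For other $k$, round up to a multiple $k'$ of $2k_0$. Choose $V\in\mathcal V$ with an entry equal to one. Then $A$ is a submatrix of $A\otimes V^{\otimes(k'-k)}$, and two more permutations move it to the corner. This changes the bound by a factor independent of $k$. Finally let $\varepsilon\to0$ and $k_0\to\infty$. ∎

## Appendix B: Proofs for Section 4

**Proof of Corollary 4.1.** For the second part, take $\mathcal V=I_{r^\kappa}\otimes\mathcal F_r$ and $m=r^{\kappa+1}$. Theorem 1 and (F1) give
$$\operatorname{par}(A)=n\,r^{\omega(\kappa)+o(1)}=n^{3/2}r^{f(\kappa)+o(1)},$$
and $r=n^\theta$. Cutting $X$ into $r^2$ blocks of size $m$ reduces the computation to $r^2$ matrix products of size at most $m$. This takes $r^2m^{\omega+o(1)}$ operations.

The parameter count in the first part is the case $\kappa=1$. By (F1), its circuit has exponent at most $\frac34\omega(1/3)$ in $n$. Convexity between $0.3$ and $1$ gives $\omega(1/3)\le2+(\omega-2)/21$. ∎

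**Proof of Corollary 4.2.** Let $J$ be the batch size and put $r=q/b$. Since $\widetilde R(I_J\otimes\mathcal F_r)\ge2$, Theorem 1 gives
$$C_b(I_J\otimes X)\ge\tfrac18b^2\,\widetilde R(I_J\otimes\mathcal F_r).$$
For $J=q$, the asymptotic rank is at least $(q^3/b^2)^{\omega/3}$, which proves the first part.

For the second part, write $b=q^\beta$ with $0\le\beta<1$. Put $\psi(t)=tf(\kappa/t)$, which is convex for $t>0$. The right side above equals $\frac18nb\,q^{\psi(1-\beta)}$. Convexity at the points $1-\beta$, $1$ and $2$ gives
$$\psi(1-\beta)\ge(1+\beta)\psi(1)-\beta\psi(2)\ge f(\kappa)-2\beta f(\kappa/2).$$
This is the claimed bound. The circuit sizes follow from (F1). ∎

**Proof of Corollary 4.3.** Split a program with $W$ transfers into at most $W/M+1$ segments, each with at most $M$ transfers. A segment is a linear map from at most $2M$ values to at most $2M$ values, so it is one block of size $2M$. Loading an input, or a value from an earlier segment, requires one copying block of size two. Hence
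$$C_{2M}(I_J\otimes X)\le4M^2(W/M+1)+4MW.$$
By Theorem 1, the left side is at least $M^2(r^{\omega(\kappa)}-1)$. Rearranging proves the lower bound.

For the upper bound, cut $X$ and the input vectors into blocks of size $\lfloor M/3\rfloor$, and run the bilinear algorithm of (F1) on these blocks. Operations on $X$ are free. Every other operation needs $O(M)$ transfers. ∎

## Appendix C: Proof of Theorem 3

### C.1 The Monarch Permutation

**Lemma C.1.** Let $\Sigma$ be the permutation matrix exchanging two $h$-bit strings, and let $\varepsilon>0$. Then $\Sigma=S+UV$, where:

- the inner dimension of $UV$ is at most $12e^{-\varepsilon^2h/2}4^h$;
- $S[(x,x'),(y,y')]=0$ whenever $x$ and $y$ have Hamming distance greater than $3\varepsilon h$.

*Proof.* Pair corresponding bits, so that $\Sigma$ is the $h$-th Kronecker power of the swap on four letters. On the letters $01$ and $10$,
$$\begin{pmatrix}0&1\\1&0\end{pmatrix}=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\begin{pmatrix}1&1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-1&1\end{pmatrix}\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$
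Thus $\Sigma$ is a diagonal matrix times three matrices of the form $(I\pm E_{\sigma\tau})^{\otimes h}$, where $E_{\sigma\tau}$ is a matrix unit and $\sigma\ne\tau$ are letters.

At a nonzero entry of such a power, the row word arises from the column word by changing some letters $\tau$ to $\sigma$. Call a word *typical* if its number of letters $\sigma$ is within $\varepsilon h/2$ of $h/4$. If both words are typical, at most $\varepsilon h$ letters change.

By Hoeffding's inequality, at most $2e^{-\varepsilon^2h/2}4^h$ words are atypical. Setting their rows and columns to zero changes the matrix by rank at most twice this number.

Do this to all three powers, and let $S$ be the resulting product. Distances add along the product. By telescoping, the rank of $\Sigma-S$ is at most the sum of the three ranks. ∎

### C.2 A Normal Form

Call a linear map with $p$ inputs and $p'$ outputs a *gate of size* $\max(p,p')$. Consider an acyclic network in which each value is used at most once and every gate has size at most $b$. Padding the gates with zeros gives a block factorization whose cost is $b$ times the total gate size. It therefore suffices to compute $A$ with gates of size at most $s^\beta$ and total size at most $s^{1-\gamma}$.

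Let $N=2^L$ be the least power of two with $N\ge8s$. Put
$$\eta=\min\{\beta/4,\ \delta/(1+\delta),\ 1/4\},\qquad h=\lfloor\eta L\rfloor,\qquad g=2^h.$$
Then $ng\le N$, and $g^3\le s^\beta$ for large $s$. Divide the $N$ coordinates into blocks of size $g$. Each coordinate has $L-h$ *address* bits and $h$ *internal* bits. For a set $I$ of $h$ address bits, let $\Sigma_I$ exchange these with the internal bits.

**Lemma C.2.** There is a constant $T_0=T_0(d,\eta)$ such that, for some $T\le T_0$,
$$A=V_{T+1}B_T\Sigma_{I_T}B_{T-1}\cdots B_1\Sigma_{I_1}B_0U_0.$$
Here each $B_j$ preserves addresses, $U_0$ places at most one input in each block, and $V_{T+1}$ reads at most one output from each block.

*Proof.* After deleting unused hidden indices, all dimensions in the given product are at most $s$. To apply one sparse factor, copy each input once per nonzero in its column, scale the copies, and add them by rows.

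Copying and adding each take at most $\lceil L/(h-1)\rceil$ rounds of gates of size at most $g/2$. Counting discarded inputs and zero outputs as gates of size one, each round has total size at most $2s$. A round therefore packs into blocks of size $g$ using at most $4s+g\le N$ coordinates.

So $A$ is a corner of a product of a bounded number of permutations and address-preserving matrices. Since $ng\le N$, the outer permutations can spread the inputs and outputs as required.

By Beneš's theorem [19], any permutation of $\{0,1\}^L$ is a product of permutations that each change only one bit, in the order $1,\dots,L,\dots,1$. Group consecutive stages. This gives $O(1/\eta)$ permutations, each changing only internal bits or only bits in a set $I$ of $h$ address bits. One of the latter kind equals $\Sigma_IB\Sigma_I$ with $B$ address-preserving. Merging adjacent address-preserving matrices proves the claim. ∎

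### C.3 Choosing the Scales

For constants $\varepsilon_1>\dots>\varepsilon_{T_0}>0$, define
$$\mu_0=\mu_{T+1}=1/g,\qquad\mu_j=12e^{-\varepsilon_j^2h/2}\quad(1\le j\le T).$$
For $0\le i\le T$, define
$$\rho_i=3h\sum_{i<l\le T}\varepsilon_l,\qquad\Delta_i=\sum_{k\le\rho_i}\binom Lk.$$

For large $L$ we have $\mu_i\le N^{-c_i}$, where $c_i>0$ depends only on $\eta$ and, for $i\ge1$, on $\varepsilon_i$. We also have $\Delta_T=1$. For $i<T$ and $3T_0\varepsilon_{i+1}\le1/2$, we have $\Delta_i\le N^{H(3T_0\varepsilon_{i+1})}$, where $H$ is the binary entropy.

We can therefore choose $\varepsilon_1,\varepsilon_2,\dots$ in turn, each sufficiently small, so that for large $L$
$$\Delta_i\le\mu_i^{-1/2}\qquad(0\le i\le T).\tag{2}$$
There is then a constant $c>0$ with $\mu_j\le N^{-2c}$ for all $j$.

### C.4 Computing Only the Summaries

Apply Lemma C.1 with parameter $\varepsilon_j$, and tensor with the identity on the other address bits. This gives $\Sigma_{I_j}=S_j+U_jV_j$.

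Call a set of coordinates whose addresses agree outside $I_j$ a *$j$-group*. The map $V_j$ sends the $g^2$ coordinates of each $j$-group to at most $\mu_jg^2$ summary values, and $U_j$ maps these back into the same group. Put $I_0=I_{T+1}=\varnothing$. Then inputs and outputs also occupy at most a $\mu_0$ or $\mu_{T+1}$ fraction of each group.

Let $z_0$ be the input, and define
$$x_0=B_0U_0z_0,\qquad x_j=B_j\Sigma_{I_j}x_{j-1}\ \ (1\le j\le T),\qquad z_j=V_jx_{j-1}\ \ (1\le j\le T+1).$$
Thus $z_{T+1}=Az_0$ and $x_j=B_jS_jx_{j-1}+B_jU_jz_j$. Eliminating the $x_j$ yields
$$z_j=\sum_{i<j}K_{ji}z_i,\qquad K_{ji}=V_j(B_{j-1}S_{j-1})\cdots(B_{i+1}S_{i+1})B_iU_i.\tag{3}$$

Fix $i<j$. Partition the coordinates into *cells* according to the address bits outside $I_i\cup I_j$. The cells have a common size $v\le g^3$, and each is both a union of $i$-groups and a union of $j$-groups. A cell therefore owns at most $\mu_iv$ entries of $z_i$ and at most $\mu_jv$ entries of $z_j$.

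The product between $V_j$ and $U_i$ in (3) links only addresses at distance at most $\rho_i$. Hence under $K_{ji}$ each cell reads from at most $\Delta_i$ cells, and is read by at most $\Delta_i$ cells. We compute $z_1,\dots,z_{T+1}$ in order, using three kinds of gates.

1. **Copying.** Each entry of $z_i$ is copied at most $(T+1)\Delta_i$ times. By (2) and $\Delta_i\le\Delta_0$, these gates have size at most $(T+1)\sqrt g$. For each $i$, their total size is at most $(T+1)\mu_i^{1/2}N$.
2. **Transfer.** For each pair $i<j$ and each cell, one gate computes that cell's entries of $K_{ji}z_i$. It has at most $\Delta_i\mu_iv\le\mu_i^{1/2}v$ inputs and at most $\mu_jv$ outputs. For each pair, the total size is at most $N\max(\mu_i^{1/2},\mu_j)$.
3. **Addition.** Each entry of $z_j$ is a sum of at most $T+1$ transfer outputs. For each $j$, the total size is at most $(T+1)\mu_jN$.

For large $s$, every gate has size at most $g^3\le s^\beta$. The total size is $O(T_0^2N^{1-c})$. Since $N<16s$, this is at most $s^{1-c/2}$ for large $s$. Theorem 3 follows with $\gamma=c/2$. ∎
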